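# COMPOSITIONS OF NONEXPANSIVE AVERAGED OPERATORS WITHOUT COMMON FIXED POINTS: BOUNDED ORBITS UNDER RECURRENT CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonstationary relaxed compositions of averaged operators, evaluated with summable errors, are studied in Hilbert space without assuming a common fixed point. We prove a weak convergence criterion for the difference of two orbits which contains the convergence theorem of Combettes. The criterion holds automatically if the iteration operators are uniformly averaged and uniformly recurrent and one orbit is bounded. Every orbit is then weakly asymptotic to a translate of a single reference sequence. Under a pointwise compactness condition, this translate is an exact orbit. In finite dimension, plain recurrence can replace uniform recurrence. Applications to monotone inclusions and random iterations are given. Counterexamples show that boundedness cannot be omitted and that intermittent control cannot replace recurrence.

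**Keywords:** Averaged operator; Forward-backward method; Infeasible problem; Monotone inclusion; Recurrence; Weak convergence.

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space. For $\alpha\in]0,1[$, let $\mathcal A(\alpha)$ be the class of $\alpha$-averaged operators [3], that is, of operators $(1-\alpha)\mathrm{Id}+\alpha R$ with $R\colon\mathcal H\to\mathcal H$ nonexpansive. Combettes [7] showed that proximal, Douglas-Rachford, and forward-backward methods can all be analyzed through one scheme. We state it with the larger relaxations permitted by Combettes and Yamada [9].

**Algorithm 1.1** For every $n\in\mathbb N$ and $i\in\{1,\dots,m\}$, let $\alpha_{i,n}\in]0,1[$ and $T_{i,n}\in\mathcal A(\alpha_{i,n})$. Define $\alpha_n\in]0,1[$ by
$$\frac{\alpha_n}{1-\alpha_n}=\sum_{i=1}^m\frac{\alpha_{i,n}}{1-\alpha_{i,n}},\tag{1.1}$$
and let $\lambda_n\in]0,1/\alpha_n[$. Given $x_0\in\mathcal H$ and errors such that $\sum_n\lambda_n\|e_{i,n}\|<+\infty$ for every $i$, set
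$$x_{n+1}=x_n+\lambda_n\Big(T_{1,n}\big(T_{2,n}(\cdots(T_{m,n}x_n+e_{m,n})\cdots)+e_{2,n}\big)+e_{1,n}-x_n\Big).\tag{1.2}$$

The operators and relaxations are regarded as fixed. An *orbit* is a sequence generated by (1.2) from some initial point and some such errors. It is *exact* if it can be generated with zero errors. We write
$$T_n=T_{1,n}\cdots T_{m,n}\quad\text{and}\quad S_n=\mathrm{Id}+\lambda_n(T_n-\mathrm{Id}).\tag{1.3}$$

The main convergence result of [7], Theorem 3.2, concerns the case $\lambda_n\le1$ and has two structural hypotheses. The first is
$$G=\bigcap_{n\in\mathbb N}\operatorname{Fix}T_n\ne\varnothing.\tag{1.4}$$
The second is a condition which forces the weak cluster points of an orbit to lie in $G$. The orbit then converges weakly to a point in $G$. Over-relaxations were added in [9, Theorem 3.5], by means of a constant later shown to be tight for two factors [13]. Quasinonexpansive operators and memory terms were added in [8]. These convergence results retain (1.4).

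Condition (1.4) fails, for instance, when resolvents of operators with no common zero are applied one at a time. It also typically fails when the data of an inclusion keep changing. Several such situations are understood.

- The operators may be summably close to a fixed one [15, 17], or the iterates may be transported from one fixed point set to the next with summable distortion [2].
- For a periodic sequence, grouping the operators of one period gives weak convergence to a cycle, if one exists [10], [7, section 7].
- For independent, identically distributed, uniformly averaged operators on a Euclidean space, convergence in distribution holds if there is an invariant measure [12].
- In continuous time, periodic and almost periodic contractive evolutions have a classical theory [1, 4, 11, 14, 16].

We shall work with the following properties, which require neither almost periodicity nor compactness.

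**Definition 1.2** A *return set* of $(S_n)_{n\in\mathbb N}$ is a set
$$K(F,N,\eta)=\big\{k\in\mathbb N\ \big|\ (\forall u\in F)(\forall n\in\{0,\dots,N\})\ \|S_{k+n}u-S_nu\|\le\eta\big\},\tag{1.5}$$
where $F\subset\mathcal H$ is finite, $N\in\mathbb N$, and $\eta>0$. The sequence is *recurrent* if every return set is infinite. It is *uniformly recurrent* if every return set has bounded gaps, i.e., meets all intervals of $\mathbb N$ of some fixed length.

Without (1.4) an orbit need not converge, and the natural question is whether the difference of two orbits does. Theorem 3.1 gives a criterion for this which assumes no fixed point and contains [7, Theorem 3.2].

Our main result, Theorem 3.3, removes both structural hypotheses in the recurrent setting. Suppose that $\overline{\lim}\,\lambda_n\alpha_n<1$, that one orbit is bounded, and that $(S_n)_{n\in\mathbb N}$ is uniformly recurrent. Then there are a sequence $(z_n)_{n\in\mathbb N}$ and a closed convex set $C$ such that every orbit satisfies
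$$x_n-z_n\rightharpoonup p\quad\text{for some }p\in C.\tag{1.6}$$
If (1.4) holds, one can take $z_n\equiv z_0$, and then $z_0+C=G$. To our knowledge, (1.6) is new in this generality. Recurrence is not implied by the hypotheses of [7], but it cannot simply be dropped: (1.6) can fail for bounded orbits of two resolvents on $\mathbb R^3$, each used at least once in every three steps.

Subtracting an arbitrary exact orbit would create a common fixed point, but it may destroy recurrence. Moreover, the steps $x_{n+1}-x_n$ need not vanish, so the demiclosed principle is unavailable. We instead enlarge the set of exact orbits to a convex set of *quasi-orbits*. It contains the relevant weak limits of shifted orbits, and its members can serve as reference points in a Fejér-type argument.

Section 2 develops these tools and section 3 proves the convergence theorems. Section 4 identifies the limit under a compactness condition. Sections 5 and 6 treat monotone inclusions and random iterations, and section 7 contains the counterexamples.

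## 2 Preliminary results

### 2.1 Notation

Weak and strong convergence are written $\rightharpoonup$ and $\to$, and $\mathfrak W(x_n)_{n\in\mathbb N}$ is the set of weak sequential cluster points. For $\boldsymbol x=(x_n)_{n\in\mathbb N}$ and $p\in\mathcal H$, we set $\boldsymbol x+p=(x_n+p)_{n\in\mathbb N}$ and $\|\boldsymbol x\|_\infty=\sup_n\|x_n\|$. The projector onto $V$ is $P_V$ and the distance to $V$ is $d_V$. The resolvent $J_A=(\mathrm{Id}+A)^{-1}$ of a maximal monotone operator belongs to $\mathcal A(1/2)$ [18].

The set $\mathcal N$ of nonexpansive operators on $\mathcal H$ carries the topology of pointwise strong convergence. Limits along an ultrafilter $\mathcal U$ are written $\lim_{\mathcal U}$. Every bounded family in $\mathcal H$ has a weak limit along $\mathcal U$, written $\text{w-}\lim_{\mathcal U}$.

### 2.2 Averaged nonexpansive operators

**Lemma 2.1**

(i) [7, Lemma 2.1] *An operator $T$ belongs to $\mathcal A(\alpha)$ if and only if, for all $u,v\in\mathcal H$,*
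$$\|Tu-Tv\|^2\le\|u-v\|^2-\frac{1-\alpha}{\alpha}\|(u-v)-(Tu-Tv)\|^2.\tag{2.1}$$

(ii) [9, Proposition 2.5], [7, Lemma 2.2(i)] *$T_n\in\mathcal A(\alpha_n)$ and $S_n\in\mathcal A(\lambda_n\alpha_n)$.*

(iii) [7, (3.7)] *Every orbit satisfies $\|x_{n+1}-S_nx_n\|\le\lambda_n\sum_{i=1}^m\|e_{i,n}\|$.*

### 2.3 Quasi-orbits

**Definition 2.2** The $n$th *defect* of a sequence $\boldsymbol w$ in $\mathcal H$ is
$$\varepsilon_n(\boldsymbol w)=\sup_{u\in\mathcal H}\big(\|S_nu-w_{n+1}\|^2-\|u-w_n\|^2\big).\tag{2.2}$$
We call $\boldsymbol w$ a *quasi-orbit* if $\sum_n\varepsilon_n(\boldsymbol w)<+\infty$. The set of quasi-orbits is $\mathcal Q$, and $\mathcal X$ is the union of $\mathcal Q$ with the set of orbits.

The choice $u=w_n$ gives $\varepsilon_n(\boldsymbol w)\ge\|S_nw_n-w_{n+1}\|^2$. Thus the exact orbits are precisely the sequences whose defects all vanish. Together with Lemma 2.1(iii), this also gives
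$$(\forall\boldsymbol x\in\mathcal X)\quad x_{n+1}-S_nx_n\to0.\tag{2.3}$$

Definition 2.2 is modeled on the $\varepsilon$-enlargement of a monotone operator. Inequality (2.4) and item (iii) below correspond to known properties of enlargements [6].

**Lemma 2.3** *Let $\boldsymbol x\in\mathcal X$ and $\boldsymbol w\in\mathcal Q$. Then:*

(i) *$(\|x_n-w_n\|)_{n\in\mathbb N}$ converges.*

(ii) *If $\overline{\lim}\,\lambda_n\alpha_n<1$, then $(x_{n+1}-w_{n+1})-(x_n-w_n)\to0$.*

(iii) *$\mathcal Q$ is convex.*

*Proof.* Set $d_n=\|x_n-w_n\|$.

(i): If $\boldsymbol x$ is an orbit, then $d_{n+1}\le(d_n^2+\varepsilon_n(\boldsymbol w))^{1/2}+\|x_{n+1}-S_nx_n\|$. If $\boldsymbol x\in\mathcal Q$, we take $u=(x_n+w_n)/2$ and obtain
$$d_{n+1}^2\le2\|S_nu-x_{n+1}\|^2+2\|S_nu-w_{n+1}\|^2\le d_n^2+2\varepsilon_n(\boldsymbol x)+2\varepsilon_n(\boldsymbol w).\tag{2.4}$$
In both cases $d_{n+1}\le(d_n^2+\delta_n)^{1/2}+\eta_n$, where $(\delta_n)$ and $(\eta_n)$ are nonnegative and summable. Put $r_n=(d_n^2+\sum_{k\ge n}\delta_k)^{1/2}$. The triangle inequality in $\mathbb R^2$ gives $r_{n+1}\le r_n+\eta_n$. Hence $(r_n)$ converges, and so does $(d_n)$.

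(ii): By (i) and (2.3), $d_n^2-\|S_nx_n-S_nw_n\|^2\to0$. Applying (2.1) to $S_n$ yields $(x_n-w_n)-(S_nx_n-S_nw_n)\to0$. Now use (2.3) again.

(iii): Suppose that $\boldsymbol x\in\mathcal Q$ and $t\in[0,1]$. The identity $\|ta+(1-t)b\|^2=t\|a\|^2+(1-t)\|b\|^2-t(1-t)\|a-b\|^2$ gives
$$0\le\varepsilon_n\big(t\boldsymbol x+(1-t)\boldsymbol w\big)\le t\varepsilon_n(\boldsymbol x)+(1-t)\varepsilon_n(\boldsymbol w)+t(1-t)(d_n^2-d_{n+1}^2).\tag{2.5}$$
The partial sums of the right-hand side are bounded. $\square$

The next lemma replaces the demiclosed principle. It rests on the identity underlying Opial's proof of that principle in Hilbert space [19].

**Lemma 2.4** *Let all limits be taken along an ultrafilter on a set of indices $k$. Suppose that $R^k\to R$ in $\mathcal N$, that $\lim\|a_k\|$ and $\lim\|b_k\|$ are finite, and that $R^ka_k-b_k\to0$. Let $a$ and $b$ be the weak limits of $(a_k)$ and $(b_k)$, and set $\rho=\lim\|a_k-a\|^2$ and $\rho'=\lim\|b_k-b\|^2$. Then*
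$$(\forall u\in\mathcal H)\quad\|Ru-b\|^2-\|u-a\|^2\le\rho-\rho'.\tag{2.6}$$
*In particular, $\|Ra-b\|^2\le\rho-\rho'$.*

*Proof.* We have $\|Ru-b_k\|\le\|Ru-R^ku\|+\|u-a_k\|+\|R^ka_k-b_k\|$. It remains to note that $\lim\|u-a_k\|^2=\|u-a\|^2+\rho$ and $\lim\|Ru-b_k\|^2=\|Ru-b\|^2+\rho'$. $\square$

### 2.4 Recurrent sequences

An ultrafilter on $\mathbb N$ is *admissible* if it contains all cofinite sets and all return sets. Equivalently, it is free and $\lim_{\mathcal U}S_{k+n}=S_n$ in $\mathcal N$ for every $n$. A finite intersection of return sets contains a return set. Hence admissible ultrafilters exist whenever $(S_n)_{n\in\mathbb N}$ is recurrent.

For an admissible $\mathcal U$ and a bounded sequence $\boldsymbol x$, define
$$\Pi_{\mathcal U}\boldsymbol x=\big(\text{w-}\lim\nolimits_{\mathcal U}x_{k+n}\big)_{n\in\mathbb N},\tag{2.7}$$
the limit being taken in $k$. The map $\Pi_{\mathcal U}$ is linear, fixes constant sequences, and does not increase $\|\cdot\|_\infty$.

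**Lemma 2.5** *Let $\mathcal U$ be admissible, let $\boldsymbol x\in\mathcal X$ be bounded, and set $\boldsymbol w=\Pi_{\mathcal U}\boldsymbol x$. Then*
$$\sum_{n\in\mathbb N}\varepsilon_n(\boldsymbol w)\le\lim\nolimits_{\mathcal U}\|x_k-w_0\|^2\le\|\boldsymbol x\|_\infty^2.\tag{2.8}$$
*Thus $\boldsymbol w\in\mathcal Q$. If $(x_k)_{k\in\mathbb N}$ converges strongly along $\mathcal U$, then $\boldsymbol w$ is an exact orbit.*

*Proof.* Set $\rho_n=\lim_{\mathcal U}\|x_{k+n}-w_n\|^2$. In view of (2.3), Lemma 2.4 applies with $R^k=S_{k+n}$, $a_k=x_{k+n}$, and $b_k=x_{k+n+1}$. It gives $\varepsilon_n(\boldsymbol w)\le\rho_n-\rho_{n+1}$. Sum over $n$ and note that $\rho_0=\lim_{\mathcal U}\|x_k\|^2-\|w_0\|^2$. $\square$

## 3 Convergence of Algorithm 1.1

The role of the differences of common fixed points will be played by
$$D=\{y\in\mathcal H\mid(\exists\,\boldsymbol w\in\mathcal Q)\ \boldsymbol w+y\in\mathcal Q\},\qquad V=\overline{\operatorname{span}}\,D.\tag{3.1}$$
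Note that $0\in D$, and that $\boldsymbol w$ may depend on $y$.

**Theorem 3.1** *Let $\boldsymbol x$ and $\boldsymbol x'$ be orbits or quasi-orbits. Then:*

(i) *$(x_n-x_n')_{n\in\mathbb N}$ is bounded, and $(P_V(x_n-x'_n))_{n\in\mathbb N}$ converges weakly to a point $L(\boldsymbol x,\boldsymbol x')\in V$.*

(ii) *$(x_n-x'_n)_{n\in\mathbb N}$ converges weakly to a point in $V$ if and only if $\mathfrak W(x_n-x'_n)_{n\in\mathbb N}\subset V$.*

*Proof.* (i): Boundedness follows from Lemma 2.3(i) by comparing both sequences with an exact orbit. Now take $y\in D$, with $\boldsymbol w$ as in (3.1). By Lemma 2.3(i),
$$2\langle x_n-w_n\mid y\rangle=\|x_n-w_n\|^2-\|x_n-w_n-y\|^2+\|y\|^2\tag{3.2}$$
converges. The same holds with $\boldsymbol x'$ in place of $\boldsymbol x$. Subtracting eliminates $\boldsymbol w$ and shows that $\langle x_n-x_n'\mid y\rangle$ converges. By linearity and boundedness, this extends to every $y\in V$, which proves (i).

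(ii): Necessity is clear. Conversely, since $P_V$ is weakly continuous, any weak cluster point lying in $V$ equals $L(\boldsymbol x,\boldsymbol x')$. A bounded sequence with a single weak sequential cluster point converges weakly. $\square$

**Corollary 3.2** *Let $G'$ be the set of points $z$ such that the constant sequence equal to $z$ is a quasi-orbit. If $G'\neq\varnothing$, every orbit with $\mathfrak W(x_n)_{n\in\mathbb N}\subset G'$ converges weakly to a point in $G'$. Moreover, with $\kappa_n=\lambda_n\alpha_n/(1-\lambda_n\alpha_n)$,*
$$G\subset\Big\{z\in\mathcal H\ \Big|\ \sum_{n\in\mathbb N}\kappa_nd^2_{\operatorname{Fix}T_n}(z)<+\infty\Big\}\subset G'.\tag{3.3}$$

*Proof.* Since $G'-G'\subset D$, the first claim follows from Theorem 3.1(ii) with $x_n'\equiv z\in G'$. Next, let $z,u\in\mathcal H$, $f\in\operatorname{Fix}T_n$, and $h=S_nu-u$. By (2.1),
$$\|S_nu-z\|^2-\|u-z\|^2\le-\|h\|^2/\kappa_n+2\langle h\mid f-z\rangle\le\kappa_n\|f-z\|^2.$$
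This gives the second inclusion in (3.3). The first is clear. $\square$

Corollary 3.2 contains [7, Theorem 3.2] and the weak convergence criterion of [9, Theorem 3.5(iii)]. We now come to the main result, which assumes nothing about fixed points or cluster points.

**Theorem 3.3** *Assume the following.*

(a) *$\overline{\lim}\,\lambda_n\alpha_n<1$.*

(b) *Some orbit of Algorithm 1.1 is bounded.*

(c) *$(S_n)_{n\in\mathbb N}$ is recurrent.*

*Then there is a bounded quasi-orbit $\boldsymbol z$ such that $C=\{p\in\mathcal H\mid\boldsymbol z+p\in\mathcal Q\}$ is closed and convex and, for every orbit $\boldsymbol x$, some $p\in C$ has the following properties.*

(i) *For every $v\in\mathcal H$ and $\delta>0$, there is a return set $K$ such that $|\langle x_n-z_n-p\mid v\rangle|\le\delta$ for all large $n\in K$.*

(ii) *If $(S_n)_{n\in\mathbb N}$ is uniformly recurrent, then $x_n-z_n\rightharpoonup p$.*

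(iii) *If $\dim\mathcal H<+\infty$, then $x_n-z_n\to p$ and $\boldsymbol z+p$ is an exact orbit.*

*Furthermore, any exact orbit satisfying $\lim_{\mathcal U}\|z_k-z_0\|=0$ for some admissible $\mathcal U$ can be taken as $\boldsymbol z$. In that case $\boldsymbol z+p$ is exact for every $p\in C$.*

*Proof.* By (b) and Theorem 3.1(i), all members of $\mathcal X$ are bounded. Let $\boldsymbol x,\boldsymbol x'\in\mathcal X$ and set $y_n=x_n-x_n'$. Comparing both sequences with an exact orbit in Lemma 2.3(ii), we obtain
$$y_{n+1}-y_n\to0.\tag{3.4}$$
Let $\mathcal V$ be any admissible ultrafilter and set $y=\text{w-}\lim_{\mathcal V}y_k$. By (3.4), $\Pi_{\mathcal V}\boldsymbol x=\Pi_{\mathcal V}\boldsymbol x'+y$. Both $\Pi_{\mathcal V}\boldsymbol x$ and $\Pi_{\mathcal V}\boldsymbol x'$ are quasi-orbits by Lemma 2.5. Hence $y\in D$, and therefore $y=P_Vy=L(\boldsymbol x,\boldsymbol x')$. We have shown that, for every admissible $\mathcal V$,
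$$\text{w-}\lim\nolimits_{\mathcal V}(x_k-x_k')=L(\boldsymbol x,\boldsymbol x')\quad\text{and}\quad\Pi_{\mathcal V}\boldsymbol x=\Pi_{\mathcal V}\boldsymbol x'+L(\boldsymbol x,\boldsymbol x').\tag{3.5}$$

Next we construct $\boldsymbol z$. Fix an admissible $\mathcal U$ and an exact orbit $\boldsymbol x^0$. Write $\Pi=\Pi_{\mathcal U}$, and set $\boldsymbol z=\Pi\boldsymbol x^0\in\mathcal Q$ and $h=L(\boldsymbol z,\boldsymbol x^0)$. By (3.5), $\Pi\boldsymbol z=\boldsymbol z+h$. Consequently $\Pi^l\boldsymbol z=\boldsymbol z+lh$ for every $l\in\mathbb N$. Since $\|\Pi^l\boldsymbol z\|_\infty\le\|\boldsymbol z\|_\infty$, we must have $h=0$. Thus
$$\boldsymbol z\in\mathcal Q\quad\text{and}\quad\Pi\boldsymbol z=\boldsymbol z.\tag{3.6}$$
Only these two properties of $\boldsymbol z$ are used below.

The set $C$ is convex by Lemma 2.3(iii). If $p\in C$, then $\boldsymbol z+p=\Pi(\boldsymbol z+p)$, so Lemma 2.5 yields
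$$\sum_{n\in\mathbb N}\varepsilon_n(\boldsymbol z+p)\le\lim\nolimits_{\mathcal U}\|z_k-z_0\|^2.\tag{3.7}$$
Each function $p\mapsto\varepsilon_n(\boldsymbol z+p)$ is nonnegative and lower semicontinuous, being a supremum of continuous functions. By (3.7) and Fatou's lemma, $C$ is closed.

Now let $\boldsymbol x$ be an orbit and set $p=L(\boldsymbol x,\boldsymbol z)$. By (3.5) and (3.6), $\boldsymbol z+p=\Pi\boldsymbol x\in\mathcal Q$. Hence $p\in C$.

(i): Suppose that the claim fails for some $v$ and $\delta$. Then $E=\{n\mid|\langle x_n-z_n-p\mid v\rangle|>\delta\}$ has infinite intersection with every return set. Some admissible ultrafilter therefore contains $E$, which contradicts (3.5).

(ii): Take $v$, $\delta$, and $K$ as in (i). There is $M$ such that every $n$ lies within distance $M$ of some $k(n)\in K$. By (3.4), $(x_n-z_n)-(x_{k(n)}-z_{k(n)})\to0$. Hence $\overline{\lim}\,|\langle x_n-z_n-p\mid v\rangle|\le\delta$. Since $v$ and $\delta$ are arbitrary, (ii) follows.

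(iii): In finite dimension, (3.5) gives $\lim_{\mathcal U}\|x_k-z_k-p\|=0$. The sequence $(\|x_n-z_n-p\|)$ converges by Lemma 2.3(i), so its limit is $0$. By (3.6), the right-hand side of (3.7) vanishes, so $\boldsymbol z+p$ is exact.

Finally, let $\boldsymbol z$ be an exact orbit with $\lim_{\mathcal U}\|z_k-z_0\|=0$. By Lemma 2.5, $\Pi_{\mathcal U}\boldsymbol z$ is an exact orbit starting at $z_0$. Hence (3.6) holds, and the last assertion follows from (3.7). $\square$

**Remark 3.4** If $z_0\in G$, then (b) holds, and the last assertion of Theorem 3.3 applies to $z_n\equiv z_0$. It gives $z_0+C=G$, and (ii) becomes weak convergence to a point in $G$.

**Remark 3.5 (Intermediate iterates)** In the setting of (ii), suppose also that $\underline{\lim}\,\lambda_n>0$ and that $\overline{\lim}\,\alpha_{i,n}<1$ for each $i$. Set $\boldsymbol w=\boldsymbol z+p$, $d_{m+1,n}=x_n-w_n$, and
$$d_{i,n}=T_{i,n}\cdots T_{m,n}x_n-T_{i,n}\cdots T_{m,n}w_n.$$
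By (2.3) and (3.4), $d_{m+1,n}-d_{1,n}\to0$. Hence (2.1) yields
$$\sum_{i=1}^m\frac{1-\alpha_{i,n}}{\alpha_{i,n}}\|d_{i+1,n}-d_{i,n}\|^2\le\|d_{m+1,n}\|^2-\|d_{1,n}\|^2\to0.$$
It follows that $d_{i,n}\rightharpoonup0$ for every $i$.

## 4 Generalized cycles

Under a pointwise compactness condition, the limit is an exact orbit in any Hilbert space. We select this orbit by the min-max method of Favard and Amerio [1, 16], whose use for contractive processes is classical [11, 14]. No novelty is claimed for that method. The almost periodic case below is a discrete counterpart of the theory in [4, 11, 14].

A sequence indexed by $\mathbb N$ is called *almost periodic* if it is the restriction of a Bohr almost periodic sequence on $\mathbb Z$. Such sequences have relatively compact range. For every $\eta>0$, the common $\eta$-periods of finitely many of them have bounded gaps [16].

**Theorem 4.1** *Suppose that (a) and (b) in Theorem 3.3 hold, that $(S_n)_{n\in\mathbb N}$ is uniformly recurrent, and that $\{S_nu\mid n\in\mathbb N\}$ is relatively compact for every $u\in\mathcal H$. Then there is an exact orbit $\boldsymbol z$ with relatively compact range such that:*

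(i) *For every orbit $\boldsymbol x$, there is $p\in\mathcal H$ such that $\boldsymbol z+p$ is an exact orbit and $x_n-z_n\rightharpoonup p$.*

(ii) *If $(S_nu)_{n\in\mathbb N}$ is almost periodic for every $u$, then so is $\boldsymbol z$. If $(S_n)_{n\in\mathbb N}$ has period $q$, then so does $\boldsymbol z$.*

*Proof.* Set $S_j=S_0$ for $j<0$, and let $\sigma$ be the left shift on $\mathcal N^{\mathbb Z}$. Let $\Sigma$ be the set of cluster points of $(\sigma^kS)_{k\in\mathbb N}$. By Tychonoff's theorem, $\Sigma$ is nonempty and compact, and $\sigma\Sigma=\Sigma$. Taking the limit along an admissible ultrafilter gives $\widehat S\in\Sigma$ with $\widehat S_n=S_n$ for $n\ge0$.

We first show that, for all $R,R'\in\Sigma$ and every neighborhood $W$ of $R'$,
$$\{l\in\mathbb Z\mid\sigma^lR\in W\}\ \text{ has bounded gaps in }\mathbb Z.\tag{4.1}$$
We may assume that $W$ is the closed set of those $R''$ with $\|R''_ju-R_j'u\|\le\eta$ for $|j|\le N$ and $u$ in a finite set $F$. Choose $k_0\ge N$ such that $\sigma^{k_0}S$ satisfies these inequalities with $\eta/2$. Then $\sigma^{k+k_0}S\in W$ for every $k\in K(F,k_0+N,\eta/2)$. Hence there is $M$ such that, for each $l\in\mathbb Z$ and all large $k$, the point $\sigma^kS$ lies in the closed set $\bigcup_{s=l}^{l+M}\sigma^{-s}W$. So does its cluster point $R$, which proves (4.1).

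Call $(R,(w_j)_{j\in\mathbb Z})$ a *backward pair* if $R\in\Sigma$ and $w_{j+1}-R_jw_j\to0$ as $j\to-\infty$. Let $\mu$ be the infimum of $\overline{\lim}_{j\to-\infty}\|w_j\|$ over all backward pairs.

Suppose that, along some ultrafilter, $R^k\to R\in\Sigma$ and
$$(\forall j\in\mathbb Z)\quad\lim\|w_j^k\|\le r<+\infty\quad\text{and}\quad w_{j+1}^k-R_j^kw_j^k\to0.\tag{4.2}$$
Let $w_j$ be the weak limit of $w_j^k$ and set $\rho_j=\lim\|w_j^k-w_j\|^2$. Lemma 2.4 gives $\|w_{j+1}-R_jw_j\|^2\le\rho_j-\rho_{j+1}$, while $\|w_j\|^2+\rho_j\le r^2$. Thus $(\rho_j)$ is bounded and nonincreasing, $(R,w)$ is a backward pair, and
$$\mu^2\le r^2-\sup_j\rho_j.\tag{4.3}$$
Applying this to the shifts of a bounded exact orbit shows that $\mu<+\infty$. When $r=\mu$, (4.3) forces every $\rho_j$ to vanish. In that case $w_j^k\to w_j$ strongly, and
$$(\forall j\in\mathbb Z)\quad w_{j+1}=R_jw_j\quad\text{and}\quad\|w_j\|\le\mu.\tag{4.4}$$

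We claim that (4.4) has exactly one solution for each $R\in\Sigma$. For existence, let $W$ be a neighborhood of $R$ and let $N\ge1$. By (4.1), a nearly minimizing backward pair can be shifted so that its first component lies in $W$ and, for $|j|\le N$, its norms are at most $\mu+1/N$ and its residuals are at most $1/N$. These shifted pairs form a net indexed by $(W,N)$. Along an ultrafilter containing the tails of this net, (4.2) holds with $r=\mu$. This produces a solution.

For uniqueness, let $w$ and $w'$ solve (4.4). Set $d_j=\|w_j-w_j'\|^2$ and $v_j=(w_j+w_j')/2$. The sequence $(d_j)$ is bounded and nonincreasing, and the parallelogram identity gives
$$\|R_jv_j-v_{j+1}\|^2\le(d_j-d_{j+1})/4,\qquad\|v_j\|^2\le\mu^2-d_j/4.$$
Hence $(R,v)$ is a backward pair and $\mu^2\le\mu^2-\sup_jd_j/4$. Therefore $w=w'$.

Let $\zeta(R)$ be the term $w_0$ of the solution of (4.4). Uniqueness gives $\zeta(\sigma R)=R_0\zeta(R)$. If $R^k\to R$ in $\Sigma$ along an ultrafilter, the corresponding solutions satisfy (4.2) with $r=\mu$, so $\zeta(R^k)\to\zeta(R)$ strongly. Thus $\zeta$ is continuous, and $z_n=\zeta(\sigma^n\widehat S)$ defines an exact orbit with relatively compact range.

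(i): By (4.1), $\sigma^k\widehat S\to\widehat S$ along some free ultrafilter $\mathcal U$ on $\mathbb N$. This ultrafilter is admissible and $\lim_{\mathcal U}\|z_k-z_0\|=0$. Apply Theorem 3.3.

(ii): Let $\delta>0$. By uniform continuity of $\zeta$, there are a finite set $F$ and $\eta>0$ such that $\|\zeta(R)-\zeta(R')\|\le\delta$ whenever $\|R_ju-R_j'u\|\le\eta$ for all $j\in\mathbb Z$ and $u\in F$. If $q$ is a common $\eta$-period of the sequences $(S_nu)_{n\in\mathbb N}$, $u\in F$, this condition holds for every $R\in\Sigma$ and $R'=\sigma^qR$. So $q$ is a $\delta$-period of $(\zeta(\sigma^j\widehat S))_{j\in\mathbb Z}$. In the periodic case, $\sigma^q$ is the identity on $\Sigma$. $\square$

Hypothesis (b) is clearly necessary for (i). Pointwise almost periodicity implies both the uniform recurrence and the compactness required in Theorem 4.1.

## 5 Monotone inclusions

### 5.1 Infeasible common zero problem

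A control $c\colon\mathbb N\to I$ is *uniformly recurrent* if each of its finite words reappears with bounded gaps. Periodic, Thue-Morse, and Sturmian controls have this property. So does the control over $I=\mathbb N$ in which $c(n)$ is the exponent of $2$ in $n+1$.

**Corollary 5.1** *Let $(A_i)_{i\in I}$ be a countable family of maximal monotone operators with $\sup_i\|J_{A_i}0\|<+\infty$. Let $c$ be a uniformly recurrent control which uses an operator with bounded domain. Let $\lambda\in]0,2[$, and consider the sequences*
$$x_{n+1}=x_n+\lambda\big(J_{A_{c(n)}}x_n+a_n-x_n\big),\quad\text{where}\quad\sum_n\|a_n\|<+\infty.\tag{5.1}$$
*Then the difference of any two of them converges weakly. If $I$ is finite, each of them is weakly asymptotic to an exact orbit with relatively compact range.*

*Proof.* This is Algorithm 1.1 with $m=1$ and $\alpha_n=1/2$, and $(S_n)_{n\in\mathbb N}$ is uniformly recurrent. There is $\nu$ such that $\|S_nu\|\le\|u\|+\nu$ for all $n$ and $u$, while $\|S_nu\|\le|1-\lambda|\,\|u\|+\nu$ whenever the operator with bounded domain is used. The latter steps occur with bounded gaps, so exact orbits are bounded. Apply Theorem 3.3(ii) and, for finite $I$, Theorem 4.1. $\square$

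For normal cone operators, this extends the convergence to cycles in [10] to aperiodic controls.

### 5.2 Forward-backward splitting

We next consider the moving inclusion $f_n\in Ax+Bx$. No strong monotonicity is assumed.

**Corollary 5.2** *Let $A$ be maximal monotone with bounded domain, let $\beta>0$, and let $B\colon\mathcal H\to\mathcal H$ satisfy $\beta B\in\mathcal A(1/2)$. Let $\eta>0$, and let $(f_n)$, $(\gamma_n)$, and $(\lambda_n)$ be almost periodic sequences in $\mathcal H$, $[\eta,2\beta-\eta]$, and $[\eta,1]$, respectively. Suppose that $\sum_n(\|a_n\|+\|b_n\|)<+\infty$ and*
$$x_{n+1}=x_n+\lambda_n\Big(J_{\gamma_nA}\big(x_n-\gamma_n(Bx_n-f_n+b_n)\big)+a_n-x_n\Big).\tag{5.2}$$
*Then $x_n-w_n\rightharpoonup0$ for some almost periodic exact orbit $\boldsymbol w$.*

*Proof.* Take $T_{1,n}=J_{\gamma_nA}$ and $T_{2,n}=\mathrm{Id}-\gamma_nB+\gamma_nf_n$. The latter is $\gamma_n/(2\beta)$-averaged [7, Lemma 2.3], so $\lambda_n\alpha_n\le2\beta/(2\beta+\eta)<1$. An exact orbit stays in the convex hull of its initial point and $\operatorname{dom}A$, hence is bounded. For each $u$, the vector $S_nu$ depends continuously on $(f_n,\gamma_n,\lambda_n)$, so $(S_nu)_{n\in\mathbb N}$ is almost periodic. Apply Theorem 4.1. $\square$

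## 6 Random iteration

Stationary random sequences need not be uniformly recurrent, but Theorem 3.3(i) still applies to them. Under a second moment bound, we obtain a Hilbert space counterpart of the Euclidean result of [12], without independence.

**Theorem 6.1** *Let $\mathcal H$ be separable and let $\theta$ be an invertible ergodic measure-preserving transformation of $(\Omega,\mathcal F,\mathsf P)$. Let $\alpha\in]0,1[$, and let $S_\omega\in\mathcal A(\alpha)$ be such that $(\omega,u)\mapsto S_\omega u$ is measurable. Consider*
$$x_{n+1}(\omega)=S_{\theta^n\omega}x_n(\omega),\tag{6.1}$$
*and suppose that the sequence starting at $0$ is bounded in $L^2(\Omega;\mathcal H)$. Then there is $\zeta\in L^2(\Omega;\mathcal H)$ such that, for every random initial point, some random vector $p$ has the following properties.*

(i) *$(\zeta\circ\theta^n+p)_{n\in\mathbb N}$ satisfies (6.1) almost surely.*

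(ii) *For every $v\in\mathcal H$, $\langle x_n-\zeta\circ\theta^n-p\mid v\rangle\to0$ in probability.*

(iii) *If $\theta$ is mixing, the finite-dimensional marginals of the law of $x_n$ converge to those of the convolution of the laws of $\zeta$ and $p$.*

*Proof.* The formula $(\mathcal S\xi)(\theta\omega)=S_\omega\xi(\omega)$ defines a nonexpansive operator on $L^2(\Omega;\mathcal H)$. When $x_0=0$, we have $\mathcal S^n0=x_n\circ\theta^{-n}$. A nonexpansive operator on a Hilbert space with a bounded sequence of iterates has a fixed point [5]. Let $\zeta$ be a fixed point of $\mathcal S$, and set
$$\widetilde S_\omega u=S_\omega(\zeta(\omega)+u)-\zeta(\theta\omega),\qquad\Psi(\omega)=(\widetilde S_{\theta^n\omega})_{n\in\mathbb N}.$$
These operators are $\alpha$-averaged and almost surely fix $0$. For any initial point, $y_n=x_n-\zeta\circ\theta^n$ is an exact orbit of $\Psi(\omega)$.

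(i): Since $\mathcal H$ is separable, $\mathcal N^{\mathbb N}$ has a countable base $\mathcal B$. For $U\in\mathcal B$, set $N_U(\omega)=\{n\mid\Psi(\theta^n\omega)\in U\}$. By Poincaré's recurrence theorem, for almost every $\omega$, each $U\in\mathcal B$ containing $\Psi(\omega)$ satisfies $\mathsf P(\Psi\in U)>0$ and has $N_U(\omega)$ infinite. These sets $N_U(\omega)$ generate the same filter as the return sets of $\Psi(\omega)$. Hence $\Psi(\omega)$ is recurrent.

Theorem 3.3, with $\boldsymbol z=0$, provides a common fixed point $p(\omega)$ of the operators in $\Psi(\omega)$. It is measurable because Theorem 3.3(i) gives
$$\langle p(\omega)\mid v\rangle=\inf_{\Psi(\omega)\in U\in\mathcal B}\ \overline{\lim_{n\in N_U(\omega)}}\ \langle y_n(\omega)\mid v\rangle.$$

(ii): Fix $v$ and $\delta>0$. For $U\in\mathcal B$ with $\mathsf P(\Psi\in U)>0$, let $E_U$ be the event that $|\langle y_n-p\mid v\rangle|\le\delta$ for all large $n\in N_U$. By Theorem 3.3(i), these countably many events cover $\Omega$ up to a null set.

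Fix $M\in\mathbb N$. Since $y_{n+1}-y_n\to0$, the following holds almost surely on $E_U$ for large $n$: if $|\langle y_n-p\mid v\rangle|>2\delta$, then $N_U$ misses $\{n,\dots,n+M\}$. By stationarity,
$$\overline{\lim}\ \mathsf P\big(E_U\cap\{|\langle y_n-p\mid v\rangle|>2\delta\}\big)\le\mathsf P\big(N_U\cap\{0,\dots,M\}=\varnothing\big).$$
By ergodicity, the right-hand side tends to $0$ as $M\to+\infty$. Finitely many of the events $E_U$ cover $\Omega$ up to arbitrarily small probability, so (ii) follows.

(iii): By (ii) and mixing, $\mathsf Ee^{\mathrm i\langle x_n\mid v\rangle}\to\mathsf Ee^{\mathrm i\langle\zeta\mid v\rangle}\,\mathsf Ee^{\mathrm i\langle p\mid v\rangle}$ for every $v$. $\square$

## 7 Counterexamples

The first two examples share one construction in $\mathbb R^3=\mathbb R\times\mathbb C$.

**Lemma 7.1** *Let $c\colon\mathbb N\to I$, let $(t_n)$ be a real sequence, and let $(\tau_n)$ be a nonnegative sequence with $\sum_n\tau_n=+\infty$ and $\sum_n\tau_n^2<+\infty$. Suppose that, for some $\eta>0$,*
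$$c(n)=c(k)\ \Rightarrow\ (t_{n+1}-t_{k+1})\big((t_n-t_{n+1})-(t_k-t_{k+1})\big)\ge\eta|\tau_n-\tau_k|.\tag{7.1}$$
*Then there are maximal monotone operators $(A_i)_{i\in I}$ on $\mathbb R^3$ and a bounded divergent sequence $(w_n)$ in $\mathbb C$ such that both sequences $x_n^\pm=(t_n,\pm w_n)$ satisfy $x_{n+1}=J_{A_{c(n)}}x_n$.*

*Proof.* Set $w_0=\sqrt\eta$ and $w_{n+1}=w_n/(1+\mathrm i\tau_n)$. The modulus of $w_n$ decreases to a positive limit. Its argument decreases by the amounts $\arctan\tau_n$, which tend to $0$ and have infinite sum. Hence $(w_n)$ diverges.

We have $w_n-w_{n+1}=\mathrm i\tau_nw_{n+1}$. For signs $s$ and $s'$,
$$\langle s\,\mathrm i\tau_nw_{n+1}-s'\mathrm i\tau_kw_{k+1}\mid sw_{n+1}-s'w_{k+1}\rangle=-ss'(\tau_n-\tau_k)\langle\mathrm iw_{n+1}\mid w_{k+1}\rangle\ge-\eta|\tau_n-\tau_k|.$$
By (7.1), the pairs $(x^\pm_{n+1},x^\pm_n-x^\pm_{n+1})$ with $c(n)=i$ therefore form a monotone set. Let $A_i$ be a maximal monotone extension of it. $\square$

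**Example 7.2 (Boundedness cannot be omitted)** Take $c$ constant, $\tau_n=1/(n+1)$, $t_0=0$, and $t_{n+1}=t_n+1+\tau_n$. For $k<n$, the product in (7.1) equals $(t_{n+1}-t_{k+1})(\tau_k-\tau_n)\ge\tau_k-\tau_n$. Lemma 7.1 gives a single resolvent with two orbits whose difference diverges. All hypotheses of Theorem 3.3(ii) hold except (b).

**Example 7.3 (Intermittent control is insufficient)** For $l\ge1$, set $a_l=\lceil\log_{256}(l+1)\rceil$. Let $c$ be the concatenation of the binary words $0(01)^{a_l}$. Both letters occur among any three consecutive terms. Extend $c$ by $0$ to negative indices and set
$$t_n=\sum_{j\ge1}4^{-j}c(n-j),\qquad\tau_n=16^{-\ell_n},$$
where $\ell_n$ is the least $\ell$ such that $c(n-\ell)\cdots c(n-1)$ contains two occurrences of $00$, overlaps being allowed. Note that $t_{n+1}=(t_n+c(n))/4$.

Suppose that $c(n)=c(k)$, and let $L$ be the least $j\ge1$ with $c(n-j)\ne c(k-j)$. If there is none, both sides of the inequality in (7.1) vanish. Otherwise $|t_n-t_k|\ge\frac23 4^{-L}$. Moreover, either $\ell_n=\ell_k$ or both are at least $L$, so $|\tau_n-\tau_k|\le16^{-L}$. The product in (7.1) equals $\frac3{16}(t_n-t_k)^2$, and hence (7.1) holds with $\eta=1/12$.

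Let $s_l$ be the starting position of the $l$th word. At nonnegative positions, $00$ starts exactly at the positions $s_l$. For $s_{l+1}+2\le n\le s_{l+2}+1$, we thus have $\ell_n=n-s_l$, which increases by unit steps from $2a_l+3$. Over this range, $\sum\tau_n$ is of order $256^{-a_l}\asymp1/l$ and $\sum\tau_n^2$ is of order $1/l^2$. So Lemma 7.1 applies.

Since $0\le t_n\le1/3$, we obtain two resolvents on $\mathbb R^3$ whose orbits are all bounded, although two of these orbits have a divergent difference. For operators with a common zero, this control would give convergence by [7, Corollary 4.3].

**Example 7.4 (Uniformity cannot be omitted in infinite dimension)** We use the familiar device of projecting onto slowly turning lines. Given orthonormal vectors $a,b$ and $N\ge2$, let $B(a,b,N)$ be the list of projectors onto the hyperplanes orthogonal to
$$-\sin\Big(\frac{j\pi}{2N}\Big)a+\cos\Big(\frac{j\pi}{2N}\Big)b,\qquad j=1,\dots,N.$$
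Applied in order, they send $a$ to $\cos^N(\pi/(2N))\,b$. Each of them fixes $\{a,b\}^\perp$ pointwise.

Let $(b_l)_{l\in\mathbb N}$ be an orthonormal basis of $\ell^2$. Starting from the empty list $W_0$, define by concatenation
$$W_l=W_{l-1},\ B(b_l,b_0,2^l),\ B(b_0,b_{l+1},2^l),\ W_{l-1}.$$
These lists are initial segments of a recurrent sequence of projectors, all of which fix $0$.

Start at $x_0=b_1$. The projectors in $W_{l-1}$ fix $b_{l+1}$. By induction, the iterate after $W_l$ is therefore $q_lb_{l+1}$, where
$$q_l=\prod_{k=1}^l\cos^{2^{k+1}}\big(\pi/2^{k+1}\big)\downarrow q>0.$$
Halfway through $W_l$, the iterate is a multiple of $b_0$ with coefficient at least $q$. Hence its difference with the zero orbit does not converge weakly, although (a)–(c) in Theorem 3.3 hold.
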